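# On Projected Stochastic Gradient Descent with Weighted Averaging That Matches Constrained Least Squares in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression over a compact convex set $\Omega\subset\mathbb R^d$ from a stream of $k$ samples. For projected stochastic gradient descent with weighted averaging, Cohen, Nedić and Srikant proved an error bound whose variance term is at least $4\sigma^2d/k$ and whose remainder is $O(\log k/k^2)$. Both terms deteriorate with the dimension and with the conditioning of the data. We remove both dependencies. Our algorithm averages the gradients as well as the iterates, reads each sample once, stores $O(d)$ numbers, and uses only Euclidean projections. For sub-Gaussian features, its error differs from that of the constrained empirical risk minimizer (ERM) by an arbitrarily small fraction of the standard ERM rate, plus a remainder $O(\delta^2/k^2)$. Here $\delta$ is a local effective dimension of $\Omega$. The bound involves neither $d$ nor any lower or restricted eigenvalue, and it applies when $k\ll d$. With only four moments, we obtain $(1+\eta)\sigma^2d/k+O(1/k^2)$ for every $\eta>0$. We also give an example with $\delta\le4$ on which the original algorithm needs order $d$ samples, whatever its step sizes and weights.

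***Index Terms*** — Constrained least squares, projected stochastic gradient descent, weighted averaging, empirical risk minimizer, Gaussian width.

## I. Introduction

A constraint in a regression problem expresses prior knowledge, and this knowledge can greatly reduce the number of samples needed. The ERM benefits from it automatically, but has to store either the data or a $d\times d$ matrix. We ask whether a single pass of a projected gradient method can obtain the same benefit, including the constant.

The problem is
$$
\min_{\omega\in\Omega}\ f(\omega),\qquad f(\omega)=E\big[(x^T\omega-y)^2\big],\tag{1}
$$
where $\Omega\subset\mathbb R^d$ is compact and convex, and independent copies of $(x,y)$ arrive one at a time. Cohen, Nedić and Srikant [1] analyzed Projected Stochastic Gradient Descent with Weighted Averaging (PSGD-WA) for (1). With the best choice of its parameter, their main theorem gives
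$$
E[f(\bar\omega_k)]-f^*\le\frac{4\sigma^2E\|x\|^2}{\mu k}+O\Big(\frac{\log k}{k^2}\Big).\tag{2}
$$
Here $f^*$ is the optimal value, $\sigma^2$ is the noise variance, and $\mu>0$ is the smallest eigenvalue of $H=E[xx^T]$. The hidden constant grows with $d$, with $1/\mu$, and with the size of $\Omega$. When $H=\mu I$, it follows that the asymptotic ratio $\rho$ of the algorithm's error to the ERM's error is at most $4$. Since $E\|x\|^2/\mu\ge d$, the bound says little when $k<d$, however small the error of the ERM may be.

### A. Main Results

Let $\mathcal E_k$ be the expected error of the ERM over $\Omega$. Let $L$ bound the largest eigenvalue of $H$, and let $e_{\max}$ be the largest squared distance from the solution to a point of $\Omega$. For a radius $r>0$, let $\delta\ge1$ bound the effective dimension of $\Omega$ at scale $r$, defined in (3). One may always take $\delta=d$, but much smaller values are often valid. The standard rate of the ERM is $r^2+\sigma^2\delta/k$. Our results are the following.

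i) For sub-Gaussian features and every $\eta>0$, a single-pass algorithm with $O(d)$ memory satisfies
$$
E[f(\hat\omega_k)]-f^*\le\mathcal E_k+\eta\Big(r^2+\frac{\sigma^2\delta}k\Big)+C_\eta\frac{\delta^2(Le_{\max}+\sigma^2)}{k^2}
$$
for $k\ge C_\eta\delta$ (Theorem 1). The constant $C_\eta$ depends only on $\eta$ and a moment constant. The matrix $H$ may be singular, and the solution may lie anywhere in $\Omega$. The estimate is also close to the ERM itself. In particular $\rho=1$ whenever $\delta/k\to0$, the ratio $Le_{\max}/\sigma^2$ is bounded, and the standard rate of the ERM is tight. The dimension may grow arbitrarily fast.

ii) In the setting of [1], with only four moments, (2) improves to $(1+\eta)\sigma^2d/k+O(1/k^2)$ for every $H$, with no dependence on $\mu$. For Gaussian features, $d$ is replaced in both terms by the statistical dimension of the tangent cone (Theorem 2).

iii) The algorithm has to be changed to obtain i). On a set with $\delta\le4$, PSGD-WA has constant error for all $k\le d/4$, for all step sizes and all averaging weights (Proposition 1).

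### B. Related Work

Without constraints, averaging gives $\rho=1$ asymptotically [2], and general weights are treated in [3]. Finite sample bounds with leading constant one, or tending to one, appear in [4]–[6]. Instance-optimal variance reduction is developed further in [7]. These results rely on strong convexity and do not exploit a constraint. With constraints, asymptotic efficiency for a fixed problem is known under regularity conditions on the active constraints [8], [9].

Bach and Moulines [10] removed strong convexity in unconstrained least squares. Following the accelerated method of Jain et al. [11], Varre and Flammarion [12] obtained a variance term $O(\sigma^2d/k)$ together with a $1/k^2$ term free of $\mu$, also without constraints. The closest work on (1) that we know is that of Flammarion and Bach [13]. They allow any convex constraint, need no strong convexity, and obtain $O(\sigma^2d/k)$ plus a second term of order $1/k$. They observe that the constraint does not improve their variance term, and leave a non-asymptotic improvement to future work. Theorem 1 gives one for a different algorithm, with the constant of the ERM.

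Streaming methods that work for $k\ll d$ are known for particular structures such as sparsity [14]–[16]. They use updates designed for the structure, their fast rates require curvature conditions, and they match the batch rate up to constant or logarithmic factors. For general sets, Gaussian widths govern batch projected gradient descent with isotropic designs [17] and the iterative Hessian sketch [18]. Both of these methods revisit the data. For the role of local widths in the analysis of the ERM, see [19], [20]. We know of no earlier single-pass, $O(d)$-memory method that matches the ERM on general convex sets with a sample size independent of $d$ and $\mu$.

Several of our ingredients are borrowed. Linearly increasing weights are used in [1]. Their use with gradients at the averaged point is a known form of Nesterov acceleration [21], and our recursion is related to that of [12]. Correcting a pilot estimate with one accurate gradient is Le Cam's one-step idea, in the variance-reduced form of [4], [22]. We compare two constrained quadratic problems as in [18]. Lemma 1 is a martingale counterpart of Mendelson's multiplier inequality [23]. Its proof combines symmetrization, Talagrand's comparison theorem, and a stopping argument in the style of Burkholder and Gundy.

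### C. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_H^2=z^THz$, $H^+$ for the pseudoinverse, and $\Pi_\Omega$ for the Euclidean projection onto $\Omega$. The letter $C$ denotes an absolute constant whose value may change from line to line. When a minimizer is not unique, any measurable choice may be used.

## II. Problem Statement

The samples $(x_i,y_i)$ are i.i.d., and $H=E[xx^T]\preceq LI$. We assume that $\Omega$ contains an unconstrained minimizer $\omega^*$ of $f$. This holds in particular when the solution of (1) is an interior point, as in [1]. Put
$$
v=x^T\omega^*-y,\qquad e_{\max}=\max_{\omega\in\Omega}\|\omega-\omega^*\|^2 .
$$
Then $E[vx]=0$ and $f(\omega)-f^*=\|\omega-\omega^*\|_H^2$. Also, $x$ lies in the range of $H$ almost surely.

We use one of two moment assumptions, each with a constant $K\ge1$.

**Assumption A.** $E\exp((x^T\theta)^2/K^2)\le2$ whenever $\|\theta\|_H\le1$, and $E[v^4]\le K^4\sigma^4$, where $\sigma^2=E[v^2]$.

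**Assumption B.** $E[(x^T\theta)^4]\le K^4\|\theta\|_H^4$ for all $\theta$, and $E[v^2\mid x]\le\sigma^2$.

Assumption A lets the noise depend on $x$ in any way. Assumption B holds for some $K$ in the additive noise model of [1] whenever the bound of [1] is finite.

For $r>0$ and $Z\sim\mathcal N(0,H)$, define
$$
\begin{gathered}
\Theta_r=\Big\{\frac{\omega-\omega^*}{r}:\ \omega\in\Omega,\ \|\omega-\omega^*\|_H\le r\Big\},\\
N(z)=\sup_{\theta\in\Theta_r}|z^T\theta|,\qquad\delta_r=\big(EN(Z)\big)^2 .
\end{gathered}\tag{3}
$$
We call $\delta_r$ the *effective dimension at scale $r$*. The function $N$ is a seminorm, and $N(z)^2\le z^TH^+z$ on the range of $H$. Hence $\delta_r\le d$.

Write $\langle\omega\rangle=\max\{r,\|\omega-\omega^*\|_H\}$. By convexity, $(\omega-\omega^*)/\langle\omega\rangle\in\Theta_r$ for $\omega\in\Omega$. Therefore
$$
|z^T(\omega-\omega^*)|\le N(z)\,\langle\omega\rangle\qquad\forall z\in\mathbb R^d,\ \omega\in\Omega.\tag{4}
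$$

Throughout, $\delta$ is a number with $\delta\ge\max\{1,\delta_r\}$ under Assumption A, and $\delta=d$ under Assumption B. We set
$$
\kappa=C_0K^4\delta,
$$
where $C_0\ge2$ is the absolute constant of Lemma 1.

The benchmark $\omega_n^{\rm ERM}$ minimizes the empirical squared loss of $n$ samples over $\Omega$. Its expected error is $\mathcal E_n=E[f(\omega_n^{\rm ERM})]-f^*$.

## III. Projected Stochastic Gradient Descent with Weighted Averaging of Iterates and Gradients

The basic routine takes a batch size $b$, a number of iterations $T$, a starting point $\omega_0\in\Omega$, and a rule $G_i(\omega)$ that forms a gradient estimate from sample $i$.

At iteration $t=0,\dots,T-1$, let $g_t$ be the mean of $G_i(\omega_t)$ over the next $b$ samples. With $A_t=t(t+1)/2$, define the weighted averages
$$
\bar\omega_t=\frac1{A_t}\sum_{j=1}^tj\,\omega_j,\qquad\bar g_t=\frac1{A_t}\sum_{j=1}^tj\,g_j,\qquad\bar g_0=0 .
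$$
The update is
$$
\omega_{t+1}=\Pi_\Omega\Big(\omega_t-\frac{4g_t+t\,\bar g_t}{4L}\Big),\tag{5}
$$
and the routine returns $\bar\omega_T$.

Given a tolerance $\epsilon\in(0,1/32]$ and a sample size $k$, set
$$
b=\lceil\kappa/\epsilon\rceil,\qquad T=\Big\lfloor\frac{\epsilon^2k}{2b}\Big\rfloor,\qquad m=k-2bT .\tag{6}
$$
The full algorithm has three consecutive stages.

1. *Pilot.* Run (5) on the first $bT$ samples with $G_i(\omega)=x_i(x_i^T\omega-y_i)$. Call the result $a$.
2. *Gradient averaging.* Compute the mean $c$ of $x_i(x_i^Ta-y_i)$ over the next $m$ samples.
3. *Correction.* Run (5) on the last $bT$ samples with $G_i(\omega)=c+x_ix_i^T(\omega-a)$. The result is the estimate $\hat\omega_k\in\Omega$.

### A. Implementation and Complexity Discussion

The averages obey
$$
\bar\omega_t=\frac{t-1}{t+1}\,\bar\omega_{t-1}+\frac2{t+1}\,\omega_t,
$$
and likewise for $\bar g_t$. Batch means are accumulated as the samples arrive, so no sample is stored. The algorithm keeps a fixed number of vectors and spends $O(d)$ operations per sample. It performs $2T$ projections, where PSGD-WA performs $k$.

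In place of $\mu$, the algorithm needs $L$ and an upper bound on $K^4\delta$. The choice $\delta=d$ requires no knowledge of $\omega^*$. It also uses the horizon $k$, which we discuss in Remark 3.

## IV. Performance Analysis

We use two published results. Both follow from their usual isotropic forms by whitening on the range of $H$.

**Fact 1** (Talagrand's comparison theorem, in moment form; see [24, Theorems 8.5.5 and 8.6.1]). If a random vector $Y$ satisfies $Ee^{\theta^TY}\le e^{\|\theta\|_H^2/2}$ for all $\theta$, then $E[N(Y)^4]\le C\delta_r^2$.

**Fact 2** (matrix deviation inequality [25]). Let Assumption A hold, and let $\hat H$ be the mean of $x_ix_i^T$ over $n$ samples. Let $S$ be a set on which $\|\theta\|_H\le2$. For every $\lambda\ge0$, with probability at least $1-2e^{-\lambda^2}$,
$$
\sup_{\theta\in S}\big|\|\theta\|_{\hat H}-\|\theta\|_H\big|\le\frac{CK^2}{\sqrt n}\Big(E\sup_{\theta\in S}|Z^T\theta|+\lambda\Big).
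$$

The first lemma shows that gradient noise, measured by $N$, accumulates as it would in dimension $\delta$. This holds even though the query points depend on earlier samples.

**Lemma 1.** *Let Assumption A or B hold. Let $\beta_i$ be finitely many deterministic numbers, and let $\chi\in\{0,1\}$. Let $p_i$ be bounded random vectors, each determined by the samples before sample $i$. If the absolute constant $C_0$ is large enough, then*
$$
E\,N\Big(\sum_i\beta_i\big[(x_ix_i^T-H)p_i+\chi v_ix_i\big]\Big)^2\le\kappa\sum_i\beta_i^2\big(E\|p_i\|_H^2+\chi\sigma^2\big).\tag{7}
$$

*Proof.* Put $\alpha_i=x_i^Tp_i+\chi v_i$. The bracket in (7) is $\alpha_ix_i$ minus its conditional mean given the past.

Under Assumption B, use $N(z)^2\le z^TH^+z$ and the orthogonality of martingale differences. The quantity $x^TH^+x$ is a sum of at most $d$ terms $(x^T\theta)^2$ with $\|\theta\|_H=1$. By Cauchy–Schwarz,
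$$
E[\alpha_i^2\,x_i^TH^+x_i]\le2K^4d\,E\|p_i\|_H^2+2\chi\sigma^2d,
$$
which proves (7). From now on, let Assumption A hold.

*Step 1: symmetrization.* Take an independent copy $(x_i',v_i')$ of the whole sequence. Put
$$
\alpha_i'=x_i'^Tp_i+\chi v_i',\qquad X_i=\beta_i(\alpha_ix_i-\alpha_i'x_i'),
$$
with the same $p_i$. By Jensen's inequality conditionally on the original sequence, the left side of (7) is at most $EN(\sum_iX_i)^2$. Let $\mathcal H_i$ be generated by both sequences up to index $i$.

*Step 2: conditioning on the size of the multiplier.* Let $q_i=K(\|p_i\|_H^2+\chi\sigma^2)^{1/2}$. Assumption A gives $E(x^T\theta)^4\le2K^4\|\theta\|_H^4$, so $E[\alpha_i^4\mid\mathcal H_{i-1}]\le16q_i^4$. Define
$$
J_i=1+\Big\lfloor\frac{\max\{|\alpha_i|,|\alpha_i'|\}}{q_i}\Big\rfloor,\qquad\pi_{ij}=P(J_i=j\mid\mathcal H_{i-1}).
$$
If $q_i=0$, then $X_i=0$ and we set $J_i=1$. In all cases $\sum_jj^4\pi_{ij}\le C$.

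Let $\mathcal G_i$ be generated by $\mathcal H_{i-1}$ and $J_i$, so that $\mathcal G_i\subset\mathcal H_i\subset\mathcal G_{i+1}$. Exchanging the two samples of index $i$ preserves $J_i$ and changes the sign of $X_i$. Thus $X_i$ is symmetric given $\mathcal G_i$.

For $\|\theta\|_H\le1$, put $B=\max\{|x_i^T\theta|,|x_i'^T\theta|\}$. Then
$$
|\theta^TX_i|\le2|\beta_i|q_iJ_iB,\qquad E[e^{B^2/K^2}\mid\mathcal G_i]\le4/\pi_{iJ_i}.
$$
By Jensen's inequality, the last expectation is at most $2$ if $K^2$ is replaced by $K^2\log_2(4/\pi_{iJ_i})$. The standard bound on the moment generating function of a centered sub-Gaussian variable [24, Proposition 2.5.2] now gives, for all $\theta$,
$$
E[e^{\theta^TX_i}\mid\mathcal G_i]\le e^{s_i^2\|\theta\|_H^2/2},\qquad s_i^2=CK^2\beta_i^2q_i^2J_i^2\log(4/\pi_{iJ_i}).\tag{8}
$$
The variable $s_i$ is $\mathcal G_i$-measurable.

We have $\pi_{ij}\log^2(4/\pi_{ij})\le C\sqrt{\pi_{ij}}\le C/j^2$. Hence
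$$
\sum_j\pi_{ij}\,j^2\log\frac4{\pi_{ij}}\le\Big(\sum_jj^4\pi_{ij}\Big)^{1/2}\Big(\sum_j\pi_{ij}\log^2\frac4{\pi_{ij}}\Big)^{1/2}\le C .
$$
So $S=\sum_is_i^2$ satisfies
$$
ES\le CK^4\sum_i\beta_i^2\big(E\|p_i\|_H^2+\chi\sigma^2\big).\tag{9}
$$

*Step 3: dyadic decomposition.* For $j\in\mathbb Z$, let
$$
I_j=\Big\{i:\ 4^{j-1}<\sum_{l\le i}s_l^2\le4^j\Big\},\qquad Y_j=2^{-j}\sum_{i\in I_j}X_i .
$$
An index that belongs to no $I_j$ has $X_i=0$. Therefore $\sum_iX_i=\sum_j2^jY_j$.

The events $\{i\in I_j\}$ and $\{\min I_j=i\}$ belong to $\mathcal G_i$, and $\sum_{i\in I_j}s_i^2\le4^j$. By (8), the partial products of
$$
\exp\Big(1_{\{i\in I_j\}}\big(2^{-j}\theta^TX_i-4^{-j}s_i^2\|\theta\|_H^2/2\big)\Big)
$$
form a supermartingale. Starting it at $\min I_j$ gives $E[e^{\theta^TY_j}\mid I_j\ne\emptyset]\le e^{\|\theta\|_H^2/2}$. By Fact 1,
$$
EN(Y_j)^4\le C\delta^2P(I_j\neq\emptyset).
$$
If $I_j\ne\emptyset$, then $4^j<4S$. Consequently
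$$
E\sum_j4^jN(Y_j)^4\le C\delta^2ES .
$$
Hölder's inequality gives
$$
N\Big(\sum_iX_i\Big)\le\Big(\sum_j4^jN(Y_j)^4\Big)^{1/4}\Big(\sum_{j:\,4^j<4S}4^{j/3}\Big)^{3/4}\le C\Big(\sum_j4^jN(Y_j)^4\Big)^{1/4}S^{1/4}.
$$
Squaring and applying Cauchy–Schwarz yields $EN(\sum_iX_i)^2\le C\delta\,ES$. Together with (9), this proves (7). ∎

The next lemma covers both runs of the routine. In the correction stage, the minimizer is a point near which $\Omega$ may have a large effective dimension. The proof therefore measures all noise terms from $\omega^*$.

**Lemma 2.** *Let Assumption A or B hold, and let $\kappa/b\le\epsilon\le1/32$. Fix $a,c\in\mathbb R^d$ and $\chi\in\{0,1\}$, and run (5) with*
$$
G_i(\omega)=c+x_ix_i^T(\omega-a)+\chi v_ix_i .
$$
*Let $u$ minimize $2c^T\omega+\|\omega-a\|_H^2$ over $\Omega$, and put $\tau^2=\|u-a\|_H^2+\chi\sigma^2$. Then, for all $T\ge1$,*
$$
E\|\bar\omega_T-u\|_H^2\le\frac{37Le_{\max}}{T^2}+\frac{7\tau^2}T+83\,\epsilon\langle u\rangle^2 .\tag{10}
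$$

*Proof.* Put $e_t=\omega_t-u$, $D_t=E\|e_t\|_H^2$ and $h=c+H(u-a)$. Optimality of $u$ gives $h^Te_t\ge0$. Let $\zeta_t=g_t-He_t-h$ for $t<T$, and $\zeta_T=0$. Define
$$
U_t=\sum_{j=1}^tj\,e_j,\qquad M_t=\sum_{j=1}^tj\,\zeta_j,\qquad V_t=\sum_{j=1}^{\min\{t,T-1\}}j^2(D_j+\tau^2).
$$
Then $U_t=A_t(\bar\omega_t-u)$ and $A_t\bar g_t=A_th+HU_t+M_t$.

Since $E\|\omega_t-a\|_H^2+\chi\sigma^2\le2(D_t+\tau^2)$, Lemma 1 gives
$$
EN(\zeta_t)^2\le2\epsilon(D_t+\tau^2),\qquad EN(M_t)^2\le2\epsilon V_t.\tag{11}
$$
If $M$ has mean zero and $\omega\in\Omega$ is random, then $E[M^T(\omega-u)]=E[M^T(\omega-\omega^*)]$. By (4),
$$
\big|E[M^T(\omega-u)]\big|\le E\big[N(M)\big(\langle u\rangle+\|\omega-u\|_H\big)\big].\tag{12}
$$

The optimality condition of the projection (5) implies
$$
(4g_t+t\bar g_t)^Te_{t+1}\le2L\big(\|e_t\|^2-\|e_{t+1}\|^2-\|e_{t+1}-e_t\|^2\big).\tag{13}
$$
We bound the two parts of the left side from below.

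*The current gradient.* By (11), (12) and Young's inequality,
$$
\big|E[\zeta_t^Te_{t+1}]\big|\le\frac{EN(\zeta_t)^2}{16\epsilon}+8\epsilon\big(\langle u\rangle^2+D_{t+1}\big)\le\frac{D_t+\tau^2}8+8\epsilon\langle u\rangle^2+\frac{D_{t+1}}4 .
$$
Also, $2e_t^THe_{t+1}\ge\|e_t\|_H^2+\|e_{t+1}\|_H^2-L\|e_{t+1}-e_t\|^2$. Hence
$$
4E[g_t^Te_{t+1}]\ge\tfrac32D_t+D_{t+1}-\tfrac12\tau^2-32\epsilon\langle u\rangle^2-2LE\|e_{t+1}-e_t\|^2.\tag{14}
$$

*The averaged gradient.* Let $P_t=E[\|U_t\|_H^2+2M_t^TU_t]$. The vector $U_{t+1}$ is determined before batch $t+1$ is read, so $E[\zeta_{t+1}^TU_{t+1}]=0$. Thus
$$
P_{t+1}-P_t=2(t+1)E[(HU_t+M_t)^Te_{t+1}]+(t+1)^2D_{t+1}.
$$
Since $t\bar g_t=th+\frac2{t+1}(HU_t+M_t)$ for all $t\ge0$, we obtain
$$
tE[\bar g_t^Te_{t+1}]\ge\frac{P_{t+1}-P_t}{(t+1)^2}-D_{t+1}.\tag{15}
$$

Insert (14) and (15) into (13), sum over $t<T$, and use $\|e_0\|^2\le4e_{\max}$. This gives
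$$
\sum_{t=1}^T\frac{P_t-P_{t-1}}{t^2}+\frac32\sum_{t<T}D_t\le8Le_{\max}+T\Big(\frac{\tau^2}2+32\epsilon\langle u\rangle^2\Big).\tag{16}
$$

It remains to make $P_t$ nonnegative. By (11) and (12),
$$
2\big|E[M_t^TU_t]\big|\le\frac{EN(M_t)^2}{2\epsilon}+4\epsilon\big(A_t^2\langle u\rangle^2+E\|U_t\|_H^2\big)\le V_t+4\epsilon A_t^2\langle u\rangle^2+\tfrac18E\|U_t\|_H^2 .
$$
Therefore
$$
F_t:=P_t+V_t+4\epsilon A_t^2\langle u\rangle^2\ \ge\ \tfrac78E\|U_t\|_H^2\ \ge\ 0 .
$$
Since $F_0=0$, summation by parts gives $F_T/T^2\le\sum_{t=1}^T(F_t-F_{t-1})/t^2$. Using (16), $A_t^2-A_{t-1}^2=t^3$ and $T\le A_T$, we get
$$
\frac{F_T}{T^2}\le8Le_{\max}+\frac32T\tau^2+36\,\epsilon A_T\langle u\rangle^2 .
$$
Finally,
$$
E\|\bar\omega_T-u\|_H^2=\frac{E\|U_T\|_H^2}{A_T^2}\le\frac{32}{7(T+1)^2}\cdot\frac{F_T}{T^2},
$$
and (10) follows. ∎

We can now state the main result. Define the standard ERM rate and the remainder by
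$$
\psi_k=r^2+\frac{K^4\sigma^2\delta}k,\qquad\mathcal R_k=\frac{K^8\delta^2\,(Le_{\max}+\sigma^2)}{\epsilon^7k^2}.
$$

**Theorem 1.** *Let Assumption A hold, let $r>0$ and $\delta\ge\max\{1,\delta_r\}$, and let $\epsilon\in(0,1/32]$. Run the algorithm with the parameters (6), where $k\ge4b/\epsilon^3$.*

*a) Compared with the ERM on the same $k$ samples,*
$$
E\|\hat\omega_k-\omega_k^{\rm ERM}\|_H^2\le C\epsilon\,\psi_k+C\mathcal R_k,\tag{17}
$$
$$
\big|E[f(\hat\omega_k)]-f^*-\mathcal E_k\big|\le C\sqrt\epsilon\,\psi_k+C\mathcal R_k.\tag{18}
$$

*b) Compared with the ERM on $m\ge(1-\epsilon^2)k$ samples,*
$$
E[f(\hat\omega_k)]-f^*\le(1+C\sqrt\epsilon)\,\mathcal E_m+C\sqrt\epsilon\,r^2+C\mathcal R_k.\tag{19}
$$

*Proof.* Put $\Lambda=Le_{\max}+\sigma^2$. From (6) and $k\ge4b/\epsilon^3$,
$$
T\ge\frac{\epsilon^2k}{4b}\ge\frac1\epsilon,\qquad m\ge(1-\epsilon^2)k\ge\frac{bT}{\epsilon^2},\qquad\frac\kappa m\le\frac{\epsilon^3}T,\qquad\frac{\Lambda}{\sqrt\epsilon\,T^2}\le C\mathcal R_k.\tag{20}
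$$

*Step 1: the three stages.* The pilot is the case of Lemma 2 in which $(a,c,\chi)$ equals $(\omega^*,0,1)$ and $u=\omega^*$. Its output $a$ therefore satisfies
$$
E\langle a\rangle^2\le C(r^2+\Lambda/T).\tag{21}
$$

Let $\hat H_n$ and $\xi_n$ be the means of $x_ix_i^T$ and of $v_ix_i$. They are taken over the samples of the second stage when $n=m$, and over all samples when $n=k$. Then
$$
c=H(a-\omega^*)+\xi_m+\nu,\qquad\nu=(\hat H_m-H)(a-\omega^*).
$$
Lemma 1, (20) and (21) give
$$
EN(\nu)^2\le\frac\kappa mE\langle a\rangle^2\le C\epsilon^3\Big(\epsilon r^2+\frac\Lambda{T^2}\Big).\tag{22}
$$

From now on, $u$ is the minimizer in Lemma 2 for the correction stage. Its optimality condition is
$$
\big(H(u-\omega^*)+\xi_m+\nu\big)^T(\omega-u)\ge0\qquad\forall\omega\in\Omega.\tag{23}
$$
Apply Lemma 2 conditionally on the first two stages, with $\chi=0$ and $\tau^2\le2\langle u\rangle^2+2\langle a\rangle^2$. By (21), $1/T\le\epsilon$ and $r\le\langle u\rangle$,
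$$
E\|\hat\omega_k-u\|_H^2\le C\Big(\epsilon E\langle u\rangle^2+\frac\Lambda{T^2}\Big).\tag{24}
$$
This step is also valid under Assumption B.

*Step 2: the empirical correlation matrix.* Fix $n\in\{m,k\}$ and put
$$
\Delta=\sup_{\theta,\theta'\in\Theta_r}\big|\theta^T(\hat H_n-H)\theta'\big|.
$$
Let $X$ be the supremum in Fact 2 for the set $(\Theta_r+\Theta_r)\cup(\Theta_r-\Theta_r)$. Integrating the tail bound gives $EX^4\le C\kappa^2/n^2$. By polarization, $\Delta\le X(4+X)/2$. Hence
$$
P(\Delta>\epsilon)\le P(X>2\epsilon/5)\le\frac{C\kappa^2}{\epsilon^4n^2}\le\frac C{T^2}.\tag{25}
$$

*Step 3: the error of the ERM.* Let $w$ be the ERM on these $n$ samples. It satisfies
$$
\big(\hat H_n(w-\omega^*)+\xi_n\big)^T(\omega-w)\ge0\qquad\forall\omega\in\Omega.\tag{26}
$$
Taking $\omega=\omega^*$ and using (4) gives $\|w-\omega^*\|_H^2\le N(\xi_n)\langle w\rangle+\Delta\langle w\rangle^2$. On the event $\{\Delta\le\epsilon\}$, this implies $\langle w\rangle\le\max\{r,2N(\xi_n)\}$. Off this event, the error is at most $Le_{\max}$. By Lemma 1 and (25),
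$$
\mathcal E_n\le r^2+\frac{4\kappa\sigma^2}n+\frac{C\Lambda}{T^2}.\tag{27}
$$

*Step 4: comparing $u$ with the ERM.* Let $z=\|w-u\|_H$. Adding (23) at $\omega=w$ to (26) at $\omega=u$ gives
$$
z^2\le\big(\xi_m-\xi_n+\nu-(\hat H_n-H)(w-\omega^*)\big)^T(w-u).
$$
Put $Y=N(\xi_m-\xi_n)+N(\nu)$. On $\{\Delta\le\epsilon\}$, inequality (4) and $\langle u\rangle\le\langle w\rangle+z$ yield
$$
z^2\le(Y+\epsilon\langle w\rangle)(2\langle w\rangle+z).
$$
By Young's inequality, it follows that
$$
z^2\le4(Y+\epsilon\langle w\rangle)\langle w\rangle+(Y+\epsilon\langle w\rangle)^2\le7\epsilon\langle w\rangle^2+\frac{3Y^2}\epsilon .
$$
Off this event, $z^2\le4Le_{\max}$.

The term $\xi_m-\xi_n$ vanishes for $n=m$. For $n=k$, Lemma 1 gives
$$
EN(\xi_m-\xi_k)^2\le\kappa\sigma^2\Big(\frac1m-\frac1k\Big)\le\frac{2\epsilon^2\kappa\sigma^2}k .
$$
Combining these bounds with (22), (25) and $E\langle w\rangle^2\le r^2+\mathcal E_n$, we get $Ez^2\le CB_n$, where
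$$
B_n=\epsilon\Big(\mathcal E_n+r^2+1_{\{n=k\}}\frac{\kappa\sigma^2}k\Big)+\frac\Lambda{T^2}.
$$
Since $E\langle u\rangle^2\le2E\langle w\rangle^2+2Ez^2$, inequality (24) then gives
$$
E\|\hat\omega_k-w\|_H^2\le CB_n.\tag{28}
$$

*Step 5: conclusion.* For $n=k$, (27) and (28) prove (17). For any vectors $p$ and $q$,
$$
\big|\|p+q\|_H^2-\|p\|_H^2\big|\le\sqrt\epsilon\,\|p\|_H^2+\frac2{\sqrt\epsilon}\|q\|_H^2 .
$$
Take $p=w-\omega^*$ and $q=\hat\omega_k-w$, and use (20) and (28). The case $n=m$ gives (19). The case $n=k$, together with (27), gives (18). ∎

**Remark 1.** Consider any sequence of problems in which $K$ and $Le_{\max}/\sigma^2$ are bounded, $r^2\le\sigma^2\delta/k$, and $\delta/k\to0$. The choice $\epsilon=(\delta/k)^{1/8}$ is eventually admissible and gives
$$
E[f(\hat\omega_k)]-f^*=\mathcal E_k+O\big(\sigma^2(\delta/k)^{17/16}\big).
$$
Thus $\rho=1$ whenever $\mathcal E_k$ has the order $\sigma^2\delta/k$ of its upper bound (27). The dimension, the set and the correlation matrix may all change with $k$. If $\mathcal E_k$ is much smaller than that bound, (19) still gives a multiplicative comparison.

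### A. A Case of Explicit Variance Terms

Define
$$
N_0(z)=\sup\{z^T\theta:\ \theta\in\operatorname{cone}(\Omega-\omega^*),\ \|\theta\|_H\le1\},\qquad\delta_*=E[N_0(Z)^2].
$$
The number $\delta_*\le d$ is the statistical dimension [26] of the image under $H^{1/2}$ of the tangent cone at $\omega^*$. Since $N(z)\le\max\{N_0(z),N_0(-z)\}$, we have $\delta_r\le2\delta_*$ for every $r$.

**Theorem 2.** *Run the algorithm with the parameters (6), where $\epsilon\le1/32$ and $k\ge4b/\epsilon^3$.*

*a) Under Assumption B, with $\delta=d$,*
$$
E[f(\hat\omega_k)]-f^*\le(1+C\sqrt\epsilon)\frac{\sigma^2d}k+C\mathcal R_k.
$$

*b) Let Assumption A hold with $x\sim\mathcal N(0,H)$ and $v$ independent of $x$. If $\delta\ge\max\{1,2\delta_*\}$, then*
$$
E[f(\hat\omega_k)]-f^*\le(1+C\sqrt\epsilon)\frac{\sigma^2\delta_*}k+C\mathcal R_k.
$$

*Proof.* In both cases, Step 1 of the previous proof holds for every $r>0$ with the same parameters. Let $W=N_0(-\xi_m)$. Taking $\omega=\omega^*$ in (23) gives
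$$
\|u-\omega^*\|_H^2\le W\|u-\omega^*\|_H+N(\nu)\langle u\rangle .
$$
Hence $\langle u\rangle\le W+r+N(\nu)$. It follows that $\|\hat\omega_k-\omega^*\|_H\le W+B$, where $B=r+N(\nu)+\|\hat\omega_k-u\|_H$. By (22) and (24),
$$
EB^2\le C\big(r^2+\epsilon EW^2+\Lambda/T^2\big).
$$
Use $(W+B)^2\le(1+\sqrt\epsilon)W^2+2B^2/\sqrt\epsilon$ and let $r\downarrow0$. We obtain
$$
E[f(\hat\omega_k)]-f^*\le(1+C\sqrt\epsilon)EW^2+C\mathcal R_k .
$$
In case a), $EW^2\le E[\xi_m^TH^+\xi_m]\le\sigma^2d/m$. In case b), conditionally on the noise values, $\xi_m\sim\mathcal N(0,m^{-2}\sum_iv_i^2\,H)$, so $EW^2=\sigma^2\delta_*/m$. Finally, $m\ge(1-\epsilon^2)k$. ∎

**Remark 2.** Part a) is the direct counterpart of (2). The factor $4E\|x\|^2/\mu$ becomes $(1+C\sqrt\epsilon)d$, the logarithm disappears, and $\mu$ appears nowhere. Taking $\epsilon=(d/k)^{1/8}$ gives
$$
\limsup_{k\to\infty}k\big(E[f(\hat\omega_k)]-f^*\big)\le\sigma^2d .
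$$
In the normalization of [1], this is $\rho\le1$ for every $d$ and $H$. The bounds in [1] are $\rho\le4$ for isotropic features and $\rho\le4/3$ in a scalar case.

**Remark 3.** The routine (5) does not use the horizon. With $b=\lceil32\kappa\rceil$, Lemma 2 bounds its error by $C(\psi_k+\kappa^2Le_{\max}/k^2)$ at every multiple $k$ of $b$.

The sharp constant can also be kept without a horizon. Fix $\epsilon$ and $\delta$, and put $k_j=\lceil(1+\epsilon)^j\rceil$. Run one copy of the full algorithm on the samples between times $\epsilon k_j$ and $k_j$, and report the copy that finished last. At most $O(\epsilon^{-1}\log(1/\epsilon))$ copies are active at once. At every time $k\ge8b/\epsilon^3$, the reported copy has used at least $(1-3\epsilon)k$ samples. Theorem 2 therefore holds at all these times, with a larger $C$.

## V. Examples

### A. The $\ell_1$ Ball

Let $\Omega$ be the unit $\ell_1$ ball, so that $e_{\max}\le4$, and treat $K$, $L$ and $\sigma>0$ as constants.

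First let $x\sim\mathcal N(0,I)$ with independent noise, and let $\omega^*$ be a boundary point with $s$ nonzero entries. Then $\delta_*\le2s\log(ed/s)$ [27]. Take $\delta=4s\log(ed/s)$ and $\epsilon=(\delta/k)^{1/8}$. As soon as $\delta/k\to0$, Theorem 2 gives
$$
E[f(\hat\omega_k)]-f^*\le(2+o(1))\,\frac{\sigma^2s\log(ed/s)}k .
$$

Next let $\omega^*$ be any point of $\Omega$, possibly interior. Let Assumption A hold with $\max_jH_{jj}\le1$. Then $N(Z)\le2\|Z\|_\infty/r$, so $\delta_r\le8\log(2d)/r^2$. Choose $r^2=(\log(2d)/k)^{2/3}$. For fixed $\epsilon$ and $k/\log(2d)$ large, (19) becomes
$$
E[f(\hat\omega_k)]-f^*\le(1+C\sqrt\epsilon)\,\mathcal E_m+O\big((\log(2d)/k)^{2/3}\big).
$$
This tuning uses no information about $\omega^*$. For $d\ge k$, the added term has smaller order than the minimax rate $\sqrt{\log d/k}$ over the ball [28].

### B. A Set on Which PSGD-WA Needs Order $d$ Samples

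Let $d\ge4$, let $x$ be uniform on $\{-1,1\}^d$, and let $y$ be an independent random sign. Then $H=I$, $\omega^*=0$, and Assumption A holds with $K=2$. Put $\phi=(d-1)^{-1/2}$ and
$$
\Omega=\{(p,t)\in\mathbb R^{d-1}\times[0,1]:\ \|p\|\le\phi t\},\qquad\omega_0=(0,1).
$$
Here $e_{\max}\le2$. Also $N(Z)\le|Z_d|+\phi\|(Z_1,\dots,Z_{d-1})\|$, so $\delta_r\le4$ for every $r$. By (18) and (27) with $r\downarrow0$, our algorithm has error at most $C/k$ for all $k\ge C$, uniformly in $d$.

**Proposition 1.** *On this problem, let $\omega_i=\Pi_\Omega(\omega_{i-1}+\beta_ix_i)$, where the scalars $\beta_i$ are arbitrary and may depend on the data. If $k\le d/4$, then every convex combination $\bar\omega$ of $\omega_0,\dots,\omega_k$ satisfies $f(\bar\omega)-f^*\ge1/4$. In particular, this holds for PSGD-WA with any step sizes and weights.*

*Proof.* Let $(p,t)\in\Omega$ and $(p',t')=(p,t)+\beta x$. Then $t'\ge t-|\beta|$ and $\|p'\|\ge|\beta|/\phi-\phi t$. Hence
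$$
t'+\phi\|p'\|\ge(1-\phi^2)t .
$$
The last coordinate of $\Pi_\Omega(p',t')$ minimizes the convex function $(s-t')^2+(\|p'\|-\phi s)_+^2$ over $s\in[0,1]$. It therefore equals
$$
\max\Big\{t',\ \frac{t'+\phi\|p'\|}{1+\phi^2}\Big\}
$$
clipped to $[0,1]$. This is at least $t(1-\phi^2)/(1+\phi^2)=(1-2/d)t$.

So every iterate up to time $k$ has last coordinate at least $1-2k/d\ge1/2$. The same holds for $\bar\omega$, and $f(\bar\omega)-f^*=\|\bar\omega\|^2\ge1/4$. ∎

## VI. Conclusion

A single pass of projected gradient steps, with weighted averaging and one correction, reproduces the constrained ERM up to an arbitrarily small fraction of its standard rate. For sub-Gaussian features, the required sample size and the $O(1/k^2)$ remainder depend on the effective dimension of the constraint set, and not on $d$ or $\mu$. Under four moments, the variance term of [1] is reduced to $(1+\eta)\sigma^2d/k$ for every correlation matrix.

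We have not optimized the absolute constants or the powers of $\epsilon$. For a fixed, well-conditioned, unconstrained problem, the methods of [5], [6] approach the constant one faster than Remark 1 guarantees. Two questions remain open: the best dimension-free rate of approach, and how to choose the batch size from the data.
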